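\documentclass[10pt,conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\cS{\mathcal{S}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Universal Approximation on Tubes of Variable Width:\\A Criterion Based on Straight Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qu and Wang proved that shallow logistic networks are dense in $L^2(\RR\times[0,1])$. We replace the strip by any measurable set $\Omega\subset\RR\times\RR^n$ whose cross-sections are closed, convex and of at most linear growth. The set itself need not be convex. For the usual activation functions, square integrable shallow networks are dense in $L^2(\Omega)$ if and only if almost every point of $\Omega$ lies on at most one straight line contained in $\Omega$. We also give a necessary and sufficient condition in $L^p(\Omega)$ for every $1\le p<\infty$. It is not monotone in $p$: on one domain in $\RR^4$, density holds exactly for $p\in(1,2]\cup[3,\infty)$. The criterion fails if either the convexity or the linear growth of the cross-sections is dropped.
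\end{abstract}

\section{Introduction}
Neural networks have been used to price options since the work of Hutchinson, Lo and Poggio \cite{HLP}. The inputs of such a network are moneyness and time to maturity, and the first of these is unbounded. This led Qu and Wang \cite{QW} to study the mean square error over a whole strip. Write $\cS_k(\phi)$ for the linear span of the units $z\mapsto\phi(\langle y,z\rangle+\theta)$, where $y\in\RR^k$ and $\theta\in\RR$. For $\Omega\subset\RR^{n+1}$, call $\phi$ \emph{universal in} $L^p(\Omega)$ if
\begin{align*}
\overline{\cS_{n+1}(\phi)\cap L^p(\Omega)}=L^p(\Omega).
\end{align*}
The main theorem of \cite{QW} says that the logistic function is universal in $L^2(\RR\times[0,1])$. It was extended to $\RR\times[0,1]^n$ in \cite{WQ}.

Both proofs use the invariance of the domain under translation along its axis. They do not apply when the range of one input depends on another, for instance when longer maturities are allowed far from the money. We ask which property of the strip is responsible for the theorem.

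We answer this question for \emph{tubes}, that is, sets of points $(x,t)\in\RR\times\RR^n$ with closed convex sections in $t$, on which $|t|\le C_0(1+|x|)$. The sections may change their position, size and shape in any measurable way. The answer in $L^2$ is Corollary \ref{corL2}:
\begin{quote}
\emph{Universal approximation holds in $L^2(\Omega)$ if and only if almost every point of $\Omega$ lies on at most one line of $\Omega$.}
\end{quote}
Each point of the strip lies on exactly one line of the strip, so this contains the theorem of \cite{QW}. The criterion also separates domains that look alike. Universal approximation holds on
\begin{align*}
\{(x,t)\in\RR^2: 0\le t\le 1+|x|\},
\end{align*}
and for every $\epsilon>0$ it fails on
\begin{align*}
\{(x,t)\in\RR^2: |t|\le 1+\epsilon|x|\}.
\end{align*}
The failure is not caused by a lack of integrable networks. Their closure has infinite dimension as well as infinite codimension.

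Theorem \ref{main} settles the question for all tubes and all $1\le p<\infty$. For general $p$, the answer also depends on the places where the family of lines is pinched. The main step is Proposition \ref{support}, which shows that a function orthogonal to all integrable networks is carried by the lines of the tube.

Section \ref{related} reviews earlier results and the origin of the tools used here. Section \ref{lines} describes the family of lines of a tube. Section \ref{boundary} studies planar networks at infinity and derives the identities that obstruct approximation. Section \ref{uat} proves Theorem \ref{main}, shows that its geometric hypotheses are needed, and returns to option pricing.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.1}
\caption{Notations}
\centering
\begin{tabular}{ll}
$(x,t)$ & Point of $\RR\times\RR^n$, $n\ge1$\\
$p,p'$ & Exponent in $[1,\infty)$ and its conjugate\\
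$\lambda_n$, $I_E$ & Volume in $\RR^n$, indicator of $E$\\
$\cS_k(\phi)$ & Shallow networks with $k$ inputs\\
$M,\psi$ & See (\ref{A1}) and (\ref{A2})\\
$\Omega_x$ & The section $\{t:(x,t)\in\Omega\}$\\
$C_0$ & Growth constant, see (\ref{growth})\\
$C,C_1,C_Q$ & Constants; $C$ may change from line to line\\
$D,d$ & Set of lines of $\Omega$ and its dimension\\
$\Omega^*$ & Union of the lines of $\Omega$\\
$V,U,A,B,T(x)$ & Parametrization of $D$, see (\ref{pencil})\\
$J,x_j,n_j,m$ & See (\ref{J})\\
$k_L$ & See (\ref{kL})\\
$\mu_\alpha$ & Moments of $h(x,\cdot)$\\
$\cP[f]$ & Poisson integral of $f$\\
\end{tabular}
\end{table}

\section{Related work}\label{related}
On compact sets, the density of shallow networks goes back to Cybenko \cite{Cybenko} and others, and Leshno et al.\ \cite{LLPS} characterized the activation functions for which it holds. On unbounded sets, Hornik \cite{Hornik} treated finite measures, Neufeld and Schmocker \cite{NS} treated weighted norms, and van Nuland \cite{vN} treated the uniform norm. In those settings the units of a bounded activation function have finite norm. For an infinite Lebesgue measure, membership in $L^p$ is itself a restriction on the network.

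The closest result to ours is that of Wang and Qu \cite{WQ}. They prove universality in $L^p(\RR\times[0,1]^n)$, $2\le p<\infty$, for monotone sigmoids, ReLU, ELU, softplus and leaky ReLU. They also show that these networks express no nonzero element of $L^p$ of a half-plane. Their cylinders have a fixed cross-section. We know of no earlier necessary and sufficient condition for a class of non-convex domains.

Several of our tools are borrowed. The duality argument is Cybenko's. The passage from networks of one variable to ridge functions follows \cite{SW} and \cite{WQ}. Obtaining moments by differentiating in the slope is a device from the theory of the Radon transform; see Strichartz \cite{Strichartz}. Isolating one ridge function by directional derivatives is standard \cite{Pinkus}.

For $n=1$, the polynomial moments of Lemma \ref{moments} are a form of the range conditions for the planar Radon transform, and Proposition \ref{support} is then close to Helgason's range and support theorems \cite{Helgason}. For $n>1$, those theorems concern only the planar projections of the tube. Finding a line inside a set with convex sections is a delicate problem, as the work of Khovanskii and Novikov \cite{KN} shows. We find the lines by combining a Poisson inequality with the Hahn--Banach theorem. This is in the spirit of Alexander and Wermer \cite{AW} and S{\l}odkowski \cite{Slod}, who covered polynomial hulls with convex fibers by analytic graphs. None of these results is needed in the proofs below.

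\section{Lines of a tube}\label{lines}
A \emph{tube} is a Lebesgue measurable set $\Omega\subset\RR\times\RR^n$ such that every section $\Omega_x$ is closed and convex, possibly empty, and such that for some $C_0\ge1$,
\begin{align}\label{growth}
|t|\le C_0(1+|x|)\quad\text{for all }(x,t)\in\Omega.
\end{align}
For $a,b\in\RR^n$, the line $t=ax+b$ is a \emph{line of} $\Omega$ if $ax+b\in\Omega_x$ for almost every $x$. If $\Omega$ is closed, this just means that the line is contained in $\Omega$.

Let $D\subset\RR^{2n}$ be the set of all such pairs $(a,b)$. It is closed and convex because the sections are, and it is bounded by (\ref{growth}). Hence
\begin{align*}
\Omega^*=\{(x,ax+b):x\in\RR,\ (a,b)\in D\}
\end{align*}
is closed. Using a countable dense subset of $D$, we see that $\Omega^*_x\subset\Omega_x$ for almost every $x$.

Suppose that $D\ne\emptyset$, and let $d=\dim D$. A shear $(x,t)\mapsto(x,t-a_0x-b_0)$ preserves Lebesgue measure, the class of tubes and the class of networks, and it translates $D$. We may therefore assume, and always do, that $0$ lies in the relative interior of $D$. Let $V$ be the span of $D$, and choose a linear isomorphism $s\mapsto(As,Bs)$ from $\RR^d$ onto $V$. Then $D$ corresponds to a compact convex neighborhood $U$ of $0$ in $\RR^d$, and
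\begin{align}\label{pencil}
\Omega^*_x=T(x)U,\qquad T(x)=xA+B.
\end{align}
Thus $\Omega^*$ has positive measure if and only if $d\ge n$ and some $n\times n$ minor of $T(x)$ is a nonzero polynomial. Also, $\Omega$ has two distinct parallel lines if and only if $\ker A\neq0$. The latter always holds when $d>n$.

Since $D$ consists of \emph{all} lines of $\Omega$, the space $V$ has the following closure property.
\begin{lemma}\label{saturation}
If $ax+b=T(x)s(x)$ for a bounded function $s:\RR\to\RR^d$, then $(a,b)\in V$.
\end{lemma}
\begin{IEEEproof}
For small $\epsilon>0$ we have $\epsilon s(x)\in U$ for all $x$. Then $\epsilon(ax+b)\in\Omega^*_x\subset\Omega_x$ for almost every $x$, so $\epsilon(a,b)\in D$.
\end{IEEEproof}

\begin{proposition}\label{structure}
Suppose that $\Omega^*$ has positive measure.

\noindent 1. If $d>n$, there is a nonzero $u\in\RR^n$ such that $(u,0)\in V$ and $(0,u)\in V$.

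\noindent 2. If $d=n$, all zeros of $J=\det T$ are real.
\end{proposition}
\begin{IEEEproof}
If $d>n$, the matrix $T$ has a nonzero kernel over the field of rational functions. So $T(x)v(x)=0$ for some $v(x)=v_0+\dots+v_jx^j$ with $v_j\ne0$. The coefficient of $x^{j+1}$ gives $Av_j=0$. Put $u=Bv_j$. Then $(0,u)$ is a nonzero element of $V$, and $T(x)v_j=u$. The function
\begin{align*}
s(x)=\begin{cases}xv_j,&|x|\le1,\\ xv_j-x^{1-j}v(x),&|x|>1\end{cases}
\end{align*}
is bounded and satisfies $T(x)s(x)=xu$. By Lemma \ref{saturation}, $(u,0)\in V$.

Now let $d=n$. Suppose that $T(z_0)v=0$ with $z_0\notin\RR$ and $0\ne v\in\CC^n$. Then
\begin{align*}
Av=T(x)\frac{v}{x-z_0},\qquad x\in\RR.
\end{align*}
Apply Lemma \ref{saturation} to the real and imaginary parts. It gives a constant $v'\in\CC^n$ with $T(x)v'=Av$ for all $x$. Hence $v'=v/(x-z_0)$ whenever $J(x)\ne0$, which is impossible.
\end{IEEEproof}

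In the second case we write
\begin{align}\label{J}
J(x)=c\prod_j(x-x_j)^{n_j},\qquad m=\sum_jn_j,
\end{align}
with $c\neq0$ and distinct real $x_j$. The product may be empty. Since $\lambda_n(\Omega^*_x)=\lambda_n(U)|J(x)|$, the $n_j$ are the orders to which the cross-sectional volume of $\Omega^*$ vanishes.

\begin{lemma}\label{arith}
Let $J$ be as in (\ref{J}). There is a nonzero polynomial $R$ with $R|J|^{-1/p}\in L^{p'}(\RR)$ if and only if $p=1$ or
\begin{align*}
1+\sum_j\Big\lfloor\frac{n_j+1}{p}\Big\rfloor<\frac{m+1}{p}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
For $p=1$ take $R=J$. Let $p>1$, and let $e_j$ be the order of vanishing of $R$ at $x_j$. Integrability near $x_j$ means $p'(e_j-n_j/p)>-1$. This is $e_j>(n_j+1)/p-1$, or equivalently $e_j\ge\lfloor(n_j+1)/p\rfloor$. Integrability at infinity means $p'(\deg R-m/p)<-1$, or equivalently $1+\deg R<(m+1)/p$. These requirements are compatible exactly under the stated inequality.
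\end{IEEEproof}

\section{Boundary behavior of integrable networks}\label{boundary}
From now on, $\phi:\RR\to\RR$ is a Borel function such that for some integer $M\ge0$,
\begin{align}\label{A1}
|\phi(s)|\le C(1+|s|)^M.
\end{align}
In this section $F\in\cS_2(\phi)$ is a planar network, written as a fixed linear combination of units $\phi(\alpha x+\beta y+\theta)$. We consider the following decay condition in a sector, where $c,X>0$:
\begin{align}\label{sector}
\int_X^\infty\int_{-c}^c|F(x,ax)|^p\,da\,dx<\infty.
\end{align}

\begin{lemma}\label{grouping}
Assume (\ref{sector}), and let $|a_0|<c$. Let $f(y-a_0x)$ be the sum of those terms of $F$ for which $(\alpha,\beta)$ is a nonzero multiple of $(-a_0,1)$. Then $f$ agrees almost everywhere with a polynomial of degree at most $M$.
\end{lemma}
\begin{IEEEproof}
Put $e=(1,a_0)$. Each of the remaining terms of $F$, say $l$ in number, is constant along some vector not parallel to $e$. Let $\mathcal{D}$ be the product of the derivatives along these vectors. As distributions, $\mathcal{D}F=c'f^{(l)}(y-a_0x)$ with $c'\ne0$. Hence, for $\rho\in C_c^\infty(\RR^2)$, the number
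\begin{align*}
Z=\int_{\RR^2}F(z+\xi e)\,\mathcal{D}\rho(z)\,dz
\end{align*}
does not depend on $\xi$. By H\"older's inequality,
\begin{align*}
|Z|^p\le C\int_{\supp\rho+\xi e}|F|^p.
\end{align*}
For $\xi\ge\xi_0$ with $\xi_0$ large, the set $\supp\rho+\xi e$ lies in the sector $\{x>X,\ |y|<cx\}$, and $|x-\xi|\le C$ on this set. Therefore
\begin{align*}
\int_{\xi_0}^\infty|Z|^p\frac{d\xi}{\xi}\le C\int_X^\infty\int_{-cx}^{cx}|F(x,y)|^p\,\frac{dy\,dx}{x}.
\end{align*}
The right side is finite by (\ref{sector}), so $Z=0$. As $\rho$ was arbitrary, $f^{(l)}=0$. The bound on the degree follows from (\ref{A1}).
\end{IEEEproof}

\begin{lemma}\label{zero}
Let $R\ne0$ and $P$ be polynomials, and let $L\ge M+\deg R+2$. Let $\Phi,\Psi\in L^1_{\rm loc}(\RR)$ satisfy $|\Psi(x)|\le C(1+|x|)^M$ and $\Phi=\Psi^{(L)}+P$ as distributions. If $R\Phi\in L^1(\RR)$, then $\int R\Phi=0$.
\end{lemma}
\begin{IEEEproof}
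Take $\chi\in C_c^\infty(\RR)$ with $\chi(0)=1$, and put $\chi_\ell(x)=\chi(x/\ell)$. Then
\begin{align*}
\int R\Phi\chi_\ell=(-1)^L\int\Psi\,(R\chi_\ell)^{(L)}+\int RP\chi_\ell.
\end{align*}
As $\ell\to\infty$, the left side tends to $\int R\Phi$. The first term on the right is $O(\ell^{M+1+\deg R-L})$ and tends to zero. So the last term has a finite limit. It is a polynomial in $\ell$ without constant term, and hence it vanishes identically.
\end{IEEEproof}

For $k\in C_c^\infty(\RR^2)$, in the variables $(a,b)$, define
\begin{align}\label{kL}
k_L(x,y)=\int_\RR(\partial_b^Lk)(a,y-ax)\,da.
\end{align}
Then $k_L=\partial_y^Lk_0$, and $k_L$ vanishes off the lines $y=ax+b$ with $(a,b)\in\supp k$. The derivative of $k(a,y-ax)$ in $a$ is $\partial_ak-x\partial_bk$, and its integral over $a$ is zero. Using this observation $L$ times gives
\begin{align*}
x^Lk_L(x,y)=\int_\RR(\partial_a^Lk)(a,y-ax)\,da.
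\end{align*}
Consequently,
\begin{align}\label{kdecay}
\|k_L(x,\cdot)\|_{L^\infty}+\|k_L(x,\cdot)\|_{L^1}\le C(1+|x|)^{-L}.
\end{align}

The next proposition gives one identity for a family of parallel lines and one for an open family of lines.
\begin{proposition}\label{identities}
Let $R\neq0$ be a polynomial, and let $L\ge M+\deg R+2$.

\noindent 1. If $\kappa\in C_c^\infty(\RR)$, then
\begin{align*}
\int_{\RR^2}R(x)F(x,y)\kappa^{(L)}(y)\,dx\,dy=0,
\end{align*}
provided that the integral converges absolutely.

\noindent 2. If (\ref{sector}) holds and $k\in C_c^\infty((-c,c)\times\RR)$, then
\begin{align*}
\int_{\RR^2}R(x)F(x,y)k_L(x,y)\,dx\,dy=0.
\end{align*}
\end{proposition}
\begin{IEEEproof}
If $\alpha\ne0$, the distribution $\phi(\alpha x+\beta b+\theta)$ is annihilated by $\partial_b-(\beta/\alpha)\partial_x$. Thus, as distributions in $x$,
\begin{multline}\label{transport}
\int\phi(\alpha x+\beta b+\theta)\kappa^{(L)}(b)\,db\\
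=\frac{d^L}{dx^L}\int\Big(-\frac{\beta}{\alpha}\Big)^L\phi(\alpha x+\beta b+\theta)\kappa(b)\,db.
\end{multline}
The last integral is $O((1+|x|)^M)$. If $\alpha=0$, the left side is constant. So Lemma \ref{zero} applies to $\Phi(x)=\int F(x,b)\kappa^{(L)}(b)\,db$, which proves the first part.

For the second part, absolute convergence follows from (\ref{A1}) and (\ref{kdecay}), since $|y|\le C(1+|x|)$ on the support of $k_L$. Put
\begin{align*}
\Phi(x)&=\int F(x,y)k_L(x,y)\,dy\\
&=\iint F(x,ax+b)\,\partial_b^Lk(a,b)\,db\,da.
\end{align*}
Consider the terms of $F$ for which $\alpha+\beta a$ vanishes at some $a\in(-c,c)$. By Lemma \ref{grouping}, their sum is almost everywhere a polynomial, so they contribute a polynomial to $\Phi$. For each other term, $|\alpha+\beta a|$ has a positive lower bound on $\supp k$. Apply (\ref{transport}) with $\alpha+\beta a$ in place of $\alpha$ and $\kappa=k(a,\cdot)$, and integrate in $a$. This shows that the term contributes the $L$-th derivative of a function that is $O((1+|x|)^M)$. Lemma \ref{zero} completes the proof.
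\end{IEEEproof}

\section{Universal approximation theorem in $L^p(\Omega)$}\label{uat}
We call $\phi$ \emph{admissible} if it satisfies (\ref{A1}) and $\cS_1(\phi)$ contains a bounded function $\psi$ with
\begin{align}\label{A2}
\int_\RR(1+|s|)^n|\psi(s)|\,ds<\infty,\qquad\int_\RR\psi=1.
\end{align}
For the logistic function and $\tanh$, a multiple of $\phi(s+1)-\phi(s)$ serves as $\psi$. For ReLU, leaky ReLU, ELU, softplus, GELU and SiLU, one uses the second difference. It decays at least exponentially, and its integral is the difference of the two asymptotic slopes. For $\max(0,s)^j$, one uses the difference of order $j+1$.

Let $\Omega$ be a tube and let $\phi$ be admissible. An \emph{annihilator} is a real function $h\in L^{p'}(\Omega)$, extended by zero, such that $\int Fh=0$ for all $F\in\cS_{n+1}(\phi)\cap L^p(\Omega)$. By the Hahn--Banach theorem, $\phi$ is universal in $L^p(\Omega)$ if and only if the only annihilator is zero. For a multi-index $\alpha$, put
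\begin{align*}
\mu_\alpha(x)=\int_{\RR^n}t^\alpha h(x,t)\,dt.
\end{align*}
These functions are locally integrable.

\begin{lemma}\label{moments}
If $h$ is an annihilator, then $\mu_\alpha$ agrees almost everywhere with a polynomial of degree less than $|\alpha|$. For $\alpha=0$ this means $\mu_0=0$.
\end{lemma}
\begin{IEEEproof}
Let $Y=L^p(\RR,(1+|s|)^nds)$, and let $\nu\in\RR^n$ satisfy $|\nu|\le1/(2C_0)$. If $(x,t)\in\Omega$ and $s=x+\langle\nu,t\rangle$, then (\ref{growth}) gives
\begin{align}\label{slab}
1+|x|\le2(1+|s|),\qquad|t|\le2C_0(1+|s|).
\end{align}
Changing variables from $(x,t)$ to $(s,t)$, we see that $f\mapsto f(x+\langle\nu,t\rangle)$ is a bounded map from $Y$ to $L^p(\Omega)$.

Translations are strongly continuous on $Y$, and translation by $\xi$ has norm at most $(1+|\xi|)^{n/p}$. Let $\chi\in C_c^\infty(\RR)$ and $\psi_\epsilon=\epsilon^{-1}\psi(\cdot/\epsilon)\in Y$. By (\ref{A2}) and dominated convergence,
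\begin{align*}
\|\chi*\psi_\epsilon-\chi\|_Y\le\int|\psi(\xi)|\,\|\chi(\cdot-\epsilon\xi)-\chi\|_Y\,d\xi\to0
\end{align*}
as $\epsilon\to0$. Moreover, $\chi*\psi_\epsilon=\int\chi(\xi)\psi_\epsilon(\cdot-\xi)\,d\xi$ is a limit in $Y$ of Riemann sums, and these belong to $\cS_1(\phi)\cap Y$. Therefore
\begin{align*}
\int_\Omega\chi(x+\langle\nu,t\rangle)h(x,t)\,dx\,dt=0.
\end{align*}
By (\ref{slab}), the integrand is supported in a bounded set independent of $\nu$. Applying $\partial_\nu^\alpha$ at $\nu=0$ gives $\int\chi^{(|\alpha|)}\mu_\alpha=0$. Thus the distributional derivative of $\mu_\alpha$ of order $|\alpha|$ vanishes.
\end{IEEEproof}

This is the only place where (\ref{A2}) is used. If $|t|$ is bounded on $\Omega$, the same proof works with $Y=L^p(\RR)$ and without the weight in (\ref{A2}). On such tubes, all results below therefore hold for every monotone sigmoid as well.

We need two classical facts \cite[Chapters I and II]{Garnett}. For a real function $f\in L^1(\RR,dx/(1+x^2))$ and $\epsilon>0$, let
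\begin{align*}
\cP[f](x_0+i\epsilon)=\frac1\pi\int_\RR\frac{\epsilon f(x)}{(x-x_0)^2+\epsilon^2}\,dx.
\end{align*}
First, by Fatou's theorem, $\cP[f](x_0+i\epsilon)\to f(x_0)$ as $\epsilon\to0$, for almost every $x_0$. Second, let $G$ be bounded and holomorphic in the upper half-plane and continuous up to $\RR$, with $\log|G|\le f$ almost everywhere on $\RR$. Then
\begin{align}\label{jensen}
\log|G(z)|\le\cP[f](z),\qquad\operatorname{Im}z>0.
\end{align}
This remains true if $G$ has polynomial growth. Indeed, one may divide $G$ by a power of $z+i$, and $\log|z+i|$ is the Poisson integral of its boundary values.

\begin{proposition}\label{support}
Every annihilator $h$ vanishes almost everywhere outside $\Omega^*$.
\end{proposition}
\begin{IEEEproof}
We identify each $\mu_\alpha$ with the polynomial of Lemma \ref{moments}. If $\lambda_n(\Omega_x)=0$ on a set of positive measure, then all these polynomials vanish, and $h=0$ by the Weierstrass theorem. So assume that $\Omega_x$ is a convex body for almost every $x$. For such $x$, its support function is
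\begin{align*}
\gamma(x,\eta)=\max_{t\in\Omega_x}\langle\eta,t\rangle=\lim_{j\to\infty}\frac1j\log\int_{\Omega_x}e^{j\langle\eta,t\rangle}dt.
\end{align*}
It is measurable in $x$ and sublinear in $\eta$, and $|\gamma(x,\eta)|\le C_0(1+|x|)|\eta|$. Hence
\begin{align*}
\Gamma(\omega)=\int_\RR\gamma(x,\omega(x))\,dx
\end{align*}
is a finite sublinear functional on $E=C_c^\infty(\RR,\RR^n)$.

\emph{Step 1: an entire extension.}
A polynomial $P$ of degree at most $l$ satisfies
\begin{align*}
|P(z)|\le8^l(1+|z|)^l\int_{-1}^1|P|,\qquad z\in\CC.
\end{align*}
To see this, expand $P$ in Legendre polynomials $P_j$. The $j$-th coefficient is at most $(j+\frac12)\int_{-1}^1|P|$ in modulus, Laplace's integral gives $|P_j(z)|\le2^j(1+|z|)^j$, and $\sum_{j\le l}(j+\frac12)\le4^l$. Since $\int_{-1}^1|\mu_\alpha|\le C_1(2C_0)^{|\alpha|}$ with $C_1$ independent of $\alpha$, we obtain
\begin{align*}
|\mu_\alpha(z)|\le C_1\big(16C_0(1+|z|)\big)^{|\alpha|}.
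\end{align*}
For a real polynomial $Q(t)=\sum_\beta c_\beta t^\beta$, the series
\begin{align*}
H_Q(z,\zeta)=\sum_\beta c_\beta\sum_\alpha\mu_{\alpha+\beta}(z)\frac{\zeta^\alpha}{\alpha!}
\end{align*}
is therefore entire on $\CC\times\CC^n$, and
\begin{align}\label{Hbound}
|H_Q(z,\zeta)|\le C_Q(1+|z|)^{\deg Q}e^{16nC_0(1+|z|)|\zeta|}.
\end{align}
For almost every real $x$ and all $Q$ and $\zeta$,
\begin{align}\label{Hreal}
H_Q(x,\zeta)=\int Q(t)e^{\langle\zeta,t\rangle}h(x,t)\,dt,
\end{align}
where the pairing is bilinear. With $W_Q(x)=\int|Q(t)h(x,t)|\,dt$, this gives
\begin{align}\label{Hboundary}
|H_Q(x,\zeta)|\le W_Q(x)e^{\gamma(x,\operatorname{Re}\zeta)}.
\end{align}

By H\"older's inequality,
\begin{align*}
W_Q(x)\le C(1+|x|)^{n+\deg Q}\|h(x,\cdot)\|_{L^{p'}},
\end{align*}
and the last factor belongs to $L^{p'}(\RR)$. So for $\delta>0$, the function $f_{Q,\delta}=\log(\delta+W_Q)$ is integrable against $dx/(1+x^2)$.

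Fix $x_0$ such that $h(x_0,\cdot)$ is integrable, (\ref{Hreal}) holds at $x_0$, and Fatou's theorem holds at $x_0$ for all $f_{Q,\delta}$ with $\delta$ and the coefficients of $Q$ rational. Almost every $x_0$ has these properties. It suffices to prove that the essential support of $h(x_0,\cdot)$ lies in $\Omega^*_{x_0}$.

\emph{Step 2: an inequality for the support.}
Let
\begin{align*}
E_0=\Big\{\omega\in E:\int(x-x_0)\omega(x)\,dx=0\Big\}.
\end{align*}
Take $\omega\in E_0$, put $\eta=\int\omega$, and define
\begin{align*}
\zeta(z)=\frac{i}{\pi}\int_\RR\frac{(x-x_0)^2\omega(x)}{z-x}\,dx,\qquad\operatorname{Im}z>0.
\end{align*}
This is the Cauchy integral of a smooth function of compact support. It extends continuously to $\RR$ and satisfies $|\zeta(z)|\le C/(1+|z|)$. Its real part is the Poisson integral of $(x-x_0)^2\omega(x)$, so $\operatorname{Re}\zeta(x)=(x-x_0)^2\omega(x)$ on $\RR$. Adding the vanishing integral $\frac i\epsilon\int(x-x_0)\omega$, we find
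\begin{align}\label{limit}
\frac\pi\epsilon\zeta(x_0+i\epsilon)=\int\frac{(x-x_0)\,\omega(x)}{x-x_0-i\epsilon}\,dx\longrightarrow\eta
\end{align}
as $\epsilon\to0$, by dominated convergence.

For fixed $\epsilon>0$, the function $G(z)=H_Q(z,\frac\pi\epsilon\zeta(z))$ has polynomial growth by (\ref{Hbound}). By (\ref{Hboundary}), for almost every real $x$,
\begin{align*}
\log|G(x)|\le f_{Q,\delta}(x)+\frac\pi\epsilon(x-x_0)^2\gamma(x,\omega(x)).
\end{align*}
Now (\ref{jensen}) at the point $x_0+i\epsilon$ yields
\begin{multline*}
\log|G(x_0+i\epsilon)|\le\cP[f_{Q,\delta}](x_0+i\epsilon)\\
+\int\frac{(x-x_0)^2}{(x-x_0)^2+\epsilon^2}\,\gamma(x,\omega(x))\,dx.
\end{multline*}
Let $\epsilon\to0$, and then let $\delta\to0$ through rational values. By (\ref{limit}) and (\ref{Hreal}), for every $Q$ with rational coefficients,
\begin{align*}
\Big|\int Qe^{\langle\eta,t\rangle}h(x_0,t)\,dt\Big|\le e^{\Gamma(\omega)}\int|Qh(x_0,t)|\,dt.
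\end{align*}
The measure $|h(x_0,t)|\,dt$ is finite and compactly supported, so these polynomials are dense in its $L^1$ space. The inequality therefore holds for every bounded measurable $Q$. Take $Q=I_\Pi\sgn h(x_0,\cdot)$, where $\Pi=\{t:\langle\eta,t\rangle>\Gamma(\omega)\}$. It follows that $h(x_0,\cdot)=0$ almost everywhere on the open set $\Pi$. Thus every $t_0$ in the essential support of $h(x_0,\cdot)$ satisfies
\begin{align}\label{dominated}
\int\langle\omega(x),t_0\rangle\,dx\le\Gamma(\omega)\quad\text{for all }\omega\in E_0.
\end{align}

\emph{Step 3: a line through $(x_0,t_0)$.}
By the Hahn--Banach theorem, the left side of (\ref{dominated}) extends from $E_0$ to a linear functional $\Lambda\le\Gamma$ on $E$. The functional $\Lambda(\omega)-\int\langle\omega,t_0\rangle$ vanishes on $E_0$, so it is a linear function of $\int(x-x_0)\omega\in\RR^n$. Hence there is $a\in\RR^n$ such that for all $\omega\in E$,
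\begin{align*}
\int\langle\omega(x),t_0+a(x-x_0)\rangle\,dx\le\Gamma(\omega).
\end{align*}
Take $\omega=\chi\eta$ with $0\le\chi\in C_c^\infty(\RR)$ and $\eta\in\mathbb{Q}^n$. For almost every $x$ and all such $\eta$, we get
\begin{align*}
\langle\eta,t_0+a(x-x_0)\rangle\le\gamma(x,\eta).
\end{align*}
As $\Omega_x$ is compact and convex, $t_0+a(x-x_0)\in\Omega_x$ for almost every $x$. Therefore $(x_0,t_0)\in\Omega^*$.
\end{IEEEproof}

We can now decide universality on every tube.
\begin{theorem}\label{main}
Let $\Omega\subset\RR\times\RR^n$ be a tube, let $\phi$ be admissible, and let $1\le p<\infty$.

\noindent 1. If $\Omega^*$ has measure zero, or if no two distinct lines of $\Omega$ are parallel, then $\phi$ is universal in $L^p(\Omega)$.

\noindent For all other tubes we have $d\ge n$, and the following holds.

\noindent 2. If $d>n$, then $\phi$ is not universal in $L^p(\Omega)$.

\noindent 3. If $d=n$, let $n_j$ and $m$ be as in (\ref{J}). Then $\phi$ is universal in $L^p(\Omega)$ if and only if $p>1$ and
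\begin{align}\label{criterion}
1+\sum_j\Big\lfloor\frac{n_j+1}{p}\Big\rfloor\ge\frac{m+1}{p}.
\end{align}
Whenever $\phi$ is not universal, the closure of $\cS_{n+1}(\phi)\cap L^p(\Omega)$ has infinite dimension and infinite codimension.
\end{theorem}
\begin{IEEEproof}
\emph{The positive statements.}
Suppose that there is an annihilator $h\neq0$. By Proposition \ref{support}, $\Omega^*$ has positive measure, and so $d\ge n$. If $d>n$, there are parallel lines. It remains to show that if $d=n$, then $\ker A\ne0$ and a polynomial $R$ as in Lemma \ref{arith} exists. This will prove part 1 and the sufficiency in part 3.

Let $d=n$. For $J(x)\ne0$, put
\begin{align*}
R_\alpha(x)=\int\big(T(x)^{-1}t\big)^\alpha h(x,t)\,dt.
\end{align*}
Almost everywhere we have
\begin{align}\label{Rexpand}
R_\alpha=\sum_{|\beta|=|\alpha|}c_{\alpha\beta}\,\mu_\beta,
\end{align}
where each $c_{\alpha\beta}$ is a homogeneous polynomial of degree $|\alpha|$ in the entries of $T^{-1}$. By Lemma \ref{moments}, $R_\alpha$ is a rational function whose poles are zeros of $J$. These zeros are real by Proposition \ref{structure}.

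On the other hand, $h(x,\cdot)$ is supported in $T(x)U$ for almost every $x$. H\"older's inequality gives
\begin{align*}
|R_\alpha(x)|\le C|J(x)|^{1/p}\|h(x,\cdot)\|_{L^{p'}},
\end{align*}
with $C$ depending on $\alpha$. Thus $R_\alpha$ is locally integrable and has no real poles. It is therefore a polynomial, and $R_\alpha|J|^{-1/p}\in L^{p'}(\RR)$. Since $h\ne0$, the Weierstrass theorem shows that some $R_\alpha$ is nonzero.

If $A$ were invertible, we would have $T(x)^{-1}=O(1/|x|)$ at infinity. Then (\ref{Rexpand}) and $\deg\mu_\beta<|\beta|$ would give $R_\alpha(x)\to0$, and every $R_\alpha$ would vanish. Hence $\ker A\neq0$.

\emph{The necessity in part 3.}
Let $d=n$, $J\ne0$ and $\ker A\ne0$, and suppose that $p=1$ or that (\ref{criterion}) fails. Take $R$ from Lemma \ref{arith}. Choose coordinates $s=(s',s_n)$ so that the last basis vector $e$ satisfies $Ae=0$. Choose $\delta>0$ with $\Sigma=[-\delta,\delta]^n\subset U$, a nonzero $\kappa\in C_c^\infty(-\delta,\delta)$, and $L\ge M+\deg R+2$. For $J(x)\ne0$ and $s\in\Sigma$, define
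\begin{align*}
h(x,T(x)s)=\frac{R(x)}{|J(x)|}\kappa^{(L)}(s_n),
\end{align*}
and let $h=0$ elsewhere. The norm $\|h(x,\cdot)\|_{L^{p'}}$ is a positive constant times $|R(x)||J(x)|^{-1/p}$. So $h$ is a nonzero element of $L^{p'}(\Omega)$.

For $F\in\cS_{n+1}(\phi)\cap L^p(\Omega)$, the integral
\begin{align*}
\int_\Omega Fh=\int_\Sigma\int_\RR R(x)F(x,T(x)s)\kappa^{(L)}(s_n)\,dx\,ds
\end{align*}
converges absolutely. For fixed $s'$, the vector $T(x)s=T(x)(s',0)+s_nBe$ is affine in $(x,s_n)$. Hence $F(x,T(x)s)$ is a planar network in these two variables. By the first part of Proposition \ref{identities}, the integral over $(x,s_n)$ vanishes for almost every $s'$. Thus $h$ is an annihilator.

\emph{Part 2.}
Choose $n$ columns of $T$ forming a matrix $T_0$ with $J_0=\det T_0\ne0$. Take $u$ from Proposition \ref{structure}. For small $\delta>0$, all the lines
\begin{align*}
t=T_0(x)s+(ax+b)u
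\end{align*}
with $s\in\Sigma=[-\delta,\delta]^n$ and $a,b\in[-\delta,\delta]$ are lines of $\Omega$. Take a nonzero $k\ge0$ in $C_c^\infty((-\delta,\delta)^2)$, let $L\ge M+n+2$, and define
\begin{align*}
h(x,t)=\sgn J_0(x)\int_\RR I_{T_0(x)\Sigma}(t-yu)\,k_L(x,y)\,dy.
\end{align*}
This function vanishes outside $\Omega^*$. By (\ref{kdecay}), $|h|\le C(1+|x|)^{-L}$, so $h\in L^1(\Omega)\cap L^\infty(\Omega)$. For $J_0(x)\ne0$, the function $h(x,\cdot)$ is a convolution of two nonzero compactly supported measures. Their Fourier transforms are nonzero entire functions, and hence $h\ne0$.

Let $F\in\cS_{n+1}(\phi)\cap L^p(\Omega)$. For each $s\in\Sigma$,
\begin{align*}
F_s(x,y)=F(x,T_0(x)s+yu)
\end{align*}
is a planar network. Choose $X,c_1>0$ such that $|J_0|\ge c_1$ on $[X,\infty)$. For each $|a|<\delta$, a change of variables gives
\begin{align*}
\int_X^\infty\int_\Sigma|F_s(x,ax)|^p\,ds\,dx\le c_1^{-1}\|F\|^p_{L^p(\Omega)}.
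\end{align*}
Integrating in $a$, we see that for almost every $s$ the network $F_s$ satisfies (\ref{sector}) with $c=\delta$. Moreover,
\begin{align*}
\int_\Omega Fh=\int_\Sigma\int_{\RR^2}J_0(x)F_s(x,y)k_L(x,y)\,dx\,dy\,ds.
\end{align*}
The right side converges absolutely by (\ref{A1}), (\ref{kdecay}) and $\deg J_0\le n$. It vanishes by the second part of Proposition \ref{identities}. Thus $h$ is an annihilator.

\emph{Dimension and codimension.}
In both constructions, increasing $L$ by one differentiates $h(x,\cdot)$ along a fixed nonzero vector. The successive derivatives of a nonzero compactly supported function are linearly independent, as its Fourier transform shows. So the codimension is infinite. By the proof of Lemma \ref{moments}, the closure contains $(x,t)\mapsto\chi(x)$ for all $\chi\in C_c^\infty(\RR)$. In the non-universal cases almost every section has positive volume, so these functions span a space of infinite dimension.
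\end{IEEEproof}

For the mean square error, the three cases merge into one condition.
\begin{corollary}\label{corL2}
Let $\Omega$ be a tube and let $\phi$ be admissible. Then $\phi$ is universal in $L^2(\Omega)$ if and only if almost every point of $\Omega$ lies on at most one line of $\Omega$.
\end{corollary}
\begin{IEEEproof}
If $\Omega^*$ has measure zero, both statements hold. Suppose that it has positive measure. If $d=n$, then $T(x)$ is injective for all but finitely many $x$. Also (\ref{criterion}) is true for $p=2$, because $\lfloor(n_j+1)/2\rfloor\ge n_j/2$. So both statements hold again. If $d>n$, then $\phi$ is not universal. In this case the points $(x,T(x)s)$ with $s$ in the interior of $U$ form a set of positive measure. Each lies on infinitely many lines of $\Omega$, since $\ker T(x)\ne0$.
\end{IEEEproof}

\begin{corollary}\label{examples}
Let $\phi$ be admissible and $1<p<\infty$. Let $w,w_1,\dots,w_n$ be nonnegative measurable functions bounded by $C(1+|x|)$.

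\noindent 1. On a tube in $\RR^2$, universality in $L^p$ fails if and only if the tube contains, up to a null set, a set $\{|t-ax-b|\le\epsilon(1+|x|)\}$ with $\epsilon>0$.

\noindent 2. On $\{0\le t_i\le w_i(x),\ 1\le i\le n\}$, universality in $L^p$ always holds.

\noindent 3. On $\{|t|\le w(x)\}\subset\RR^{n+1}$, it holds if and only if $\essinf_x w(x)/(1+|x|)=0$.

\noindent 4. On $\{|t_1|\le|x|,\ |t_2|\le|x-1|,\ |t_3|\le1\}\subset\RR^4$, it holds if and only if $p\le2$ or $p\ge3$.
\end{corollary}
\begin{IEEEproof}
For $n=1$, part 3 of the theorem has $A=0$ and $m=0$, so (\ref{criterion}) holds. Universality thus fails exactly when $D$ has an interior point in $\RR^2$, which is the stated condition.

In the second example all lines have slope zero. Hence $d\le n$, and $J$ is constant if $d=n$.

In the third example $D=-D$, so no shear is needed. If the essential infimum is positive, then $d=2n$ and part 2 of the theorem applies. Conversely, if part 2 applies, Proposition \ref{structure} gives $w(x)\ge\epsilon\max(1,|x|)$ almost everywhere for some $\epsilon>0$. If part 3 applies, then $V$ contains some $(0,u)\ne0$. By rotation invariance $V=\{0\}\times\RR^n$, so $m=0$ and (\ref{criterion}) holds.

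In the last example the lines are $t=(s_1x,s_2(x-1),s_3)$ with $s\in[-1,1]^3$. So part 3 applies with $J=x(x-1)$, and (\ref{criterion}) reads $1+2\lfloor2/p\rfloor\ge3/p$.
\end{IEEEproof}

The next proposition shows that (\ref{growth}) cannot be relaxed to any superlinear bound, and that the convexity of the sections cannot be omitted.
\begin{proposition}\label{sharp}
Let $w:\RR\to[0,\infty)$ be continuous, with $w(0)=0$ and $w(x)/x\to\infty$ as $x\to+\infty$. Define closed subsets of $\RR^2$ by
\begin{align*}
\Omega'&=\{|t|\le w(x)\},\\
\Omega''&=\{t^2\le4(1+x^2)\}\setminus\{|x|<2,\ t^2<1+x^2\}.
\end{align*}
All lines in $\Omega'$ pass through the origin, and $\Omega''$ contains no line. Nevertheless, no $\phi$ satisfying (\ref{A1}) is universal in $L^p(\Omega')$ or in $L^p(\Omega'')$, for any $1\le p<\infty$.
\end{proposition}
\begin{IEEEproof}
The claim on the lines in $\Omega'$ follows from $w(0)=0$. A network $F\in L^p(\Omega')$ satisfies (\ref{sector}) for every $c$, with $X$ depending on $c$. By Lemma \ref{grouping}, $F$ is almost everywhere the sum of a function of $x$ and a polynomial of degree at most $M$. So it is orthogonal to $\partial_t^{M+1}\rho$ for every test function $\rho$ supported in the interior of $\Omega'$.

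A line $t=ax+b$ in $\Omega''$ would have $|b|\le2$. It would also have constant sign on $[-2,2]$ and modulus at least $\sqrt5$ at both ends. This gives $|b|\ge\sqrt5$, so there is no such line. Now take a nonzero $K\in C_c^\infty(1,4)$ and put
\begin{align*}
k(a,b)=-\frac1\pi\int_\RR K'(a^2+b^2+\xi^2)\,d\xi.
\end{align*}
This is a test function in the open disc of radius $2$. Polar coordinates show that its integral over a line at distance $\ell$ from the origin is $K(\ell^2)$. Hence
\begin{align*}
k_0(x,t)=\frac{1}{\sqrt{1+x^2}}\,K\Big(\frac{t^2}{1+x^2}\Big).
\end{align*}
So $k_{M+3}$ is nonzero and supported in $\Omega''$, and it lies in $L^1\cap L^\infty$ by (\ref{kdecay}). Every network in $L^p(\Omega'')$ satisfies (\ref{sector}) with $c=X=2$. By Proposition \ref{identities} with $R=1$, it is orthogonal to $k_{M+3}$.
\end{IEEEproof}

Finally, let $g(s,\tau)$ be the Black--Scholes time value of a European call divided by its strike, as in \cite{QW}. Here $s$ is the ratio of spot to strike and $\tau$ is the time to maturity. We fix an interest rate $r>0$, a dividend yield $q\ge0$ and a volatility $\sigma>0$. With $x=\log s$ as input, the maturities no longer have to be bounded.
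\begin{corollary}
Let $\Omega=\{(x,\tau):0\le\tau\le w(x)\}$, where $w$ is measurable and $0\le w(x)\le C(1+|x|)$. If $\phi$ is admissible and $1<p<\infty$, then $g(e^x,\tau)$ belongs to the closure of $\cS_2(\phi)\cap L^p(\Omega)$.
\end{corollary}
\begin{IEEEproof}
By put--call parity, $g$ is the smaller of the normalized call and put prices. Hence
\begin{align*}
0\le g(e^x,\tau)\le\min\{e^x,\ e^{-r\tau}N(-d_2)\},
\end{align*}
where $N$ is the standard normal distribution function and $d_2=(x+(r-q-\sigma^2/2)\tau)/(\sigma\sqrt\tau)$. Choose $\epsilon>0$ with $\epsilon|r-q-\sigma^2/2|\le1/2$, and let $x>0$. If $\tau\ge\epsilon x$, then $g\le e^{-r\epsilon x}$. If $0<\tau<\epsilon x$, then $d_2\ge\sqrt x/(2\sigma\sqrt\epsilon)$, and so $g\le e^{-x/(8\sigma^2\epsilon)}$. Thus $g(e^x,\tau)$ decays exponentially in $|x|$, uniformly in $\tau$, and it lies in $L^p(\Omega)$. The second part of Corollary \ref{examples} now applies.
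\end{IEEEproof}

\section{Conclusion}
The approximation theorem of Qu and Wang on the strip is one case of a criterion that depends only on the straight lines of the domain. The results are the following.
\begin{itemize}
\item On a tube in any dimension, shallow networks are dense in $L^2$ exactly when almost every point lies on at most one line of the tube.
\item For every $1\le p<\infty$, Theorem \ref{main} gives a necessary and sufficient condition, which is the same for all admissible activation functions. The exponents for which density holds need not form an interval.
\item Every function orthogonal to the integrable networks is carried by the lines of the tube.
\item The criterion becomes false if the cross-sections may grow superlinearly or may be non-convex.
\end{itemize}
These results concern density only. They give no bound on the number of hidden units needed for a prescribed accuracy.

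\end{document}
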